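# THE COMPLEXITY OF DETERMINISTIC DECISION PROCESSES WITH RANDOM TERMINATION

Claude

*Autonomous unpublished manuscript*

We study the stationary finite horizon Markov decision problem, with the horizon written in binary, when the only random event is termination: each decision leads to one prescribed state unless it stops the process. Without termination the problem is known to be in NC, and with general transitions its exact solution is EXPTIME-complete. We show that termination alone leads to quasi-polynomial complexity. With $n$ states and $r$ distinct termination probabilities, the optimal cost and a policy, both accurate to within $2^{-p}$, can be computed in time $n^{O(\min\{r,\log n\})}$ times a polynomial in $p$ and the input length. Conversely, no polynomial algorithm computes the cost to within 1 unless FPT = #W[1]. The exponent is of the right order unless cliques, or the inputs accepted by a branching program, can be counted much faster than by exhaustive search. Unconditionally, an optimal trajectory may have to use $n^{\Omega(\log n)}$ different cycles. The same approximation problem can nevertheless be solved in polylogarithmic parallel time with a quasi-polynomial number of processors.

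**1. Introduction.** Dynamic programming solves a Markov decision problem with horizon $T$ in $T$ stages. If the process is stationary, the horizon takes only $\log T$ bits of the input, and this is an exponential algorithm. Whether the stages can be skipped depends on the transitions. Papadimitriou and Tsitsiklis [PT, Theorem 5] showed that for deterministic processes the problem is in NC, because some optimal trajectory spends all but polynomially many steps on a single cycle; sharp bounds of this kind are given in [HA]. For general processes they left the problem open, and it was eventually proved EXPTIME-complete [BK].

How much randomness does the deterministic result tolerate? The least that one can add is a risk of termination. Each decision still has one successor, but with some probability the process stops instead, as when a machine breaks down for good. Equivalently, each decision carries its own discount factor. For the infinite horizon this model is well understood. It is a linear program with two variables per inequality, solvable in strongly polynomial time [Me, PY, Ka], and in polylogarithmic time with quasi-polynomially many processors [LMR]. For a finite horizon written in binary we know of no earlier subexponential algorithm, and of no hardness result.

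One cycle is no longer enough. Take a single state with two decisions: one costs 1 and is safe, and the other costs 2 and stops the process with probability $1/H$, for a large integer $H$. It is optimal to use the second until $H$ steps remain, and then the first. So an optimal trajectory can have several phases, each exponentially long. We must find out how many phases there can be, and when each of them ends.

In this paper we show that the worst-case number of phases is quasi-polynomial, and that it governs the complexity of the problem. Let the process have $n$ states, $r$ distinct termination probabilities and input length $L$. We compute the optimal cost and a policy, to within $2^{-p}$, in time $(L+p)^{O(1)}n^{O(\min\{r,\log n\})}$. This is polynomial for every fixed $r$. In the other direction, computing the cost to within 1 is as hard as counting the assignments accepted by a branching program. It follows that an algorithm with running time $g(r)L^{o(r)}$ would count the $k$-cliques of a $b$-node graph in time $g'(k)b^{o(k)}$. An algorithm with running time $L^{o(\log L)}$ would count the satisfying assignments of any formula with $\nu$ variables and size $2^{\sqrt\nu}$ in time $2^{o(\nu)}$.

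Our algorithm also runs in polylogarithmic parallel time, with quasi-polynomially many processors. The problem is thus an unusual companion to the P-complete problems of [PT]. It is probably not solvable in polynomial time, and yet it is not inherently sequential.

The function $n^{\log n}$ comes from parametric shortest paths. The upper bound on their number of breakpoints is due to Gusfield [Gu] and the lower bound to Carstensen [Ca]; see also [MS, GR]. Our reduction uses a variant of Carstensen's construction. Both bounds have been carried over to compositions of linear functions along paths, the upper in [LMR] and both in [FHS]. These results do not settle our question in either direction. Applied to walks of length $T$, the upper bound is $n^{O(\log T)}$, which is worse than dynamic programming. And many breakpoints need not make a problem hard, since the infinite horizon problem on the same graphs is polynomial.

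Definitions and one standard lemma are in §2. The lower bounds are proved in §3. In §4 we determine the structure of optimal trajectories and derive the algorithms.

**2. Definitions.**

*Complexity.* Numbers are rational and written in binary, and logarithms are to base 2. Sequential time counts bit operations, and parallel time refers to the PRAM. A function is *quasi-polynomial* if its logarithm is polylogarithmic.

A *branching program* on variables $d_1,\dots,d_k\in\{0,\dots,b-1\}$ is an acyclic graph with a start node. Every node that is not a sink queries a variable and has one outgoing edge for each of its values. An assignment is *accepted* if the path that it selects ends at an accepting sink. A formula over **and**, **or** and **not** has a branching program of linear size. Counting the $k$-cliques of a $b$-node graph is complete for #W[1] [FG], and the hypothesis FPT $\ne$ #W[1] says that this cannot be done in time $g(k)b^{O(1)}$.

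*Processes with termination.* A *process* is a directed multigraph on $n\ge2$ states, with an initial state $s_0$ and at least one arc out of every state. The arcs are the decisions. Arc $e$ has a cost $c_e$, of either sign, and a *survival probability* $\beta_e\in(0,1]$. On choosing $e$ we pay $c_e$. Then, with probability $\beta_e$, we move to the head of $e$; otherwise the process stops and nothing more is paid. (A decision that is certain to stop the process can be represented by an arc to a new state with a free loop.) We wish to minimize the expected cost of the first $T$ steps. We write $L$ for the length of the input, including $T$, and $r$ for the number of distinct values $\beta_e$. Put

$$K=r\,n^{\min\{r,\log n\}}.$$

Until the process stops there is nothing to observe, so a policy is just a walk of length $T$ from $s_0$. For a walk $W=e_1\cdots e_m$ define

$$f_e(x)=c_e+\beta_ex,\qquad f_W=f_{e_1}\circ\cdots\circ f_{e_m}.$$

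These functions are affine and strictly increasing, and the expected cost of $W$ is $f_W(0)$. Let $V_t(u)$ be the least cost of a walk of length $t$ from $u$. The *optimal cost* is $V_T(s_0)$.

A *cycle* is a nonempty closed walk that visits no state twice, except for its endpoint, which we call its *base*. Moving the base gives a different cycle, a *rotation* of the first. Any $n$ consecutive arcs of a walk contain a cycle.

*Best walks.* Fix an order on the arcs. Among the walks of length $m$ from $u$ to $v$, the *$x$-best* is the one that minimizes $f_W(x)$, with ties broken lexicographically. Let $F_{uvm}(x)$ be this minimum, when such walks exist. The following lemma is essentially the argument of [Gu, LMR].

LEMMA 1. (a) *If $XYZ$ is $x$-best, then $Y$ is $f_Z(x)$-best.*

(b) *For $m\ge1$, the function $F_{uvm}$ is strictly increasing, concave and piecewise linear, with at most*
$$\pi(m)=\min\{r(2n)^{\lceil\log m\rceil},\ (m+1)^r\}$$
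*pieces. The $x$-best walk is the same throughout the interior of a piece.*

(c) *All walks of length at most $m$ that are $x$-best for some $x$ can be listed in time polynomial in $Lm\pi(m)$. They can also be listed in parallel time polylogarithmic in this quantity, with polynomially many processors.*

PROOF. If (a) failed, replacing $Y$ would improve $XYZ$, since $f_X$ is strictly increasing.

The function $F_{uvm}$ is a lower envelope of lines. A line that touches it in the interior of a piece coincides with that piece, which gives the last statement of (b). Distinct pieces have distinct slopes. There are at most $(m+1)^r$ possible slopes, and at most $r$ if $m=1$. Furthermore,
$$F_{uvm}=\min_w F_{uw\lceil m/2\rceil}\circ F_{wv\lfloor m/2\rfloor}.$$
The number of pieces is subadditive under both composition and minimum of increasing concave functions. So doubling $m$ multiplies the bound by at most $2n$.

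By (b), the list for each $u,v,m$ has at most $2\pi(m)$ entries. To obtain it, concatenate entries of the lists for lengths $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$ in all possible ways. By (a), no best walk is missed. Then discard the candidates that are never best. It is enough to compare them at the crossing points of their lines, and at one point in each of the intervals that these determine. There are $\lceil\log m\rceil$ such stages, and each can be carried out in parallel. ■

**3. Lower bounds.** We build a process that, as time passes, runs through all assignments of a branching program.

THEOREM 1. *Given a branching program with $q$ nodes and $k$ variables ranging over $b\ge2$ values, one can construct in time $(2^kbq)^{O(1)}$ two processes and a horizon with the following properties. Each process has $O(4^kb^3q^2)$ states and $k+1$ survival probabilities. The number of accepted assignments can be read off from approximations of the two optimal costs with error at most 1. In each process the optimal walk is unique, and is a concatenation of $b^k$ distinct cycles.*

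PROOF. Let $N=b^k$, and identify an assignment with the integer $j=\sum_i d_ib^{k-i}\in[0,N-1]$. We first describe a minimization problem with a parameter $x$, whose solution at $x=j+\frac12$ spells out the digits of $j$.

For $1\le h<2^k$, let the *level* $\lambda(h)$ be the integer $m$ such that $2^{m-1}$ is the largest power of 2 dividing $h$. The sequence of levels is $1,2,1,3,1,2,1,\dots$. A *pass* $z$ is a choice of a digit $z_h\in\{0,\dots,b-1\}$ for every $h$. Write $S_h=z_1+\cdots+z_h$. For $h$ of level $m$ define

$$Q_h=b^{k-m}z_h(z_h+1)-2xz_h+2\sum_{i<m}b^{k-i}\left(z_{h+2^{i-1}}S_{h+2^{i-1}}-z_{h-2^{i-1}}S_{h-2^{i-1}}\right).$$

Put $M=2^{2k+5}b^{k+1}$ and
$$\Phi(z,x)=\sum_hM^{k-\lambda(h)}Q_h.$$
Call $z_h$ *correct* for $j$ if $z_h=d_{\lambda(h)}$. We claim that at $x=j+\frac12$ the pass with all digits correct minimizes $\Phi$, and that every other pass is worse by at least 1.

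Let $h$ have level $m$, and suppose that all digits of level less than $m$ are correct. For $i<m$, the two positions $h\pm2^{i-1}$ have level $i$, and every position between them other than $h$ has smaller level. The $i$th parenthesis in $Q_h$ is therefore $d_iz_h$ plus a number that depends only on $j$. Up to a term independent of the pass, we get

$$Q_h=b^{k-m}z_h(z_h+1)-2z_h\Big(d_mb^{k-m}+\rho\Big),\qquad \tfrac12\le\rho\le b^{k-m}-\tfrac12,$$

where $\rho=\frac12+\sum_{i>m}d_ib^{k-i}$. Raising $z_h$ from $a-1$ to $a$ changes this by $2(a-d_m)b^{k-m}-2\rho$. The change is at most $-1$ if $a\le d_m$, and at least 1 otherwise. So an incorrect $z_h$ raises $Q_h$ by at least 1.

Now take an incorrect pass, and let $m$ be the smallest level of an incorrect digit. Compare it with the correct pass. The terms of $\Phi$ of smaller level are unchanged, and those of level $m$ rise by at least $M^{k-m}$ in total. If $m=k$ we are done. Otherwise, we use the bound $|Q_h|\le2^{k+3}b^{k+1}$, valid for all passes, which gives $\sum_h|Q_h|\le M/4$. The terms of larger level thus fall by at most $M^{k-m}/2$. This proves the claim.

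Assigning each product $z_hS_h$ to its own position $h$, we can write

$$\Phi(z,x)=\sum_h\left(w_h(z_h,S_h)-2M^{k-\lambda(h)}z_hx\right) \tag{1}$$

for easily computed integers $w_h(z_h,S_h)$. Hence a walk can accumulate $\Phi$ while remembering only $h$ and $S_h$.

We now describe the two processes, indexed by $a\in\{0,1\}$. A small $\epsilon>0$ will be chosen below. A *round* is a cycle based at $s_0$, during which the controller chooses $q$ passes. It begins with a safe arc of cost $\frac12$. Between choices, the state records the number of the pass, the position in it, the sum of its digits so far, and a node of the program, initially the start node.

Choosing $z_h$ means following a private path of $b$ arcs. The first of them is safe and costs $\epsilon w_h(z_h,S_h)$. The next $z_h$ are free and have survival probability $1-2\epsilon M^{k-\lambda(h)}$. The others are free and safe. If the recorded node queries $d_{\lambda(h)}$, it is replaced by its successor along the edge $z_h$.

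The program advances at least once in every pass until it stops, so after $q$ passes it is at a sink. A safe arc then returns to $s_0$. Its cost is $\frac12-\epsilon a/2$ if the sink is accepting, and $\frac12$ otherwise. All rounds have length $\ell=2+qb(2^k-1)$, and we take $T=N\ell$. The numbers of states and of survival probabilities are as stated.

Every arc has
$$f_e(y)=y+\kappa_e+\epsilon(w_e-\sigma_ey),$$
where $\kappa_e\in\{0,\frac12\}$, and $w_e$ and $\sigma_e\ge0$ do not depend on $\epsilon$. Let $A$ be an integer that bounds all $\sigma_e$, and all $|w_e-\sigma_ey|$ for $-1\le y\le N+1$. We can take $\log A$ polynomial in $k$ and $\log b$. Set $\epsilon=1/(10TA)^2$.

Consider any walk of length $T$ from $s_0$. Let $y_t$ be the cost of its last $t$ arcs, and let $y_t^0\in[0,N]$ be the sum of their $\kappa_e$. Induction gives $|y_t-y^0_t|\le\epsilon tA\le1$. Replacing $y$ by $y^0$ in all the terms $\epsilon\sigma_ey$ therefore changes the total cost by at most $(\epsilon TA)^2=\epsilon/100$. Inside the round that is followed by $j$ further rounds, $y^0=j+\frac12$. By (1), the cost of the walk is within $\epsilon/100$ of

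$$N+\epsilon\sum_{j=0}^{N-1}\Big(\sum_{z\text{ a pass of round }j}\Phi(z,j+\tfrac12)-\frac a2\,[\text{round }j\text{ ends in acceptance}]\Big).$$

By the claim, the $j$th summand is minimized, with a margin of at least $\frac12$, by the round whose passes are all correct for $j$. The optimal walk is thus unique and consists of these $N$ distinct rounds. Its round $j$ ends in acceptance exactly when the program accepts $j$.

Finally, multiply all costs by $10/\epsilon$. The optimal costs for $a=0$ and $a=1$ then differ by five times the number of accepted assignments, up to an error of $\frac15$. Approximations with error at most 1 determine this number. ■

Take the program with one node, and $k\le\log b$. The optimal walk then uses $b^k=n^{\Omega(k)}$ cycles, with $r=k+1$. For $k=\log b$ this number is $n^{\Omega(\log n)}$. The computational consequences are as follows.

COROLLARY 1. *Suppose that an algorithm computes the optimal cost of every process to within 1.*

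(a) *If it runs in polynomial time, then* FPT = #W[1].

(b) *If it runs in time $g(r)L^{o(r)}$, then the $k$-cliques of a $b$-node graph can be counted in time $g'(k)b^{o(k)}$.*

(c) *If it runs in time $L^{o(\log L)}$, then the inputs accepted by any Boolean branching program with $\nu$ variables and $O(2^{\sqrt\nu})$ nodes can be counted in time $2^{o(\nu)}$.*

PROOF. A program with $O(k^2b)$ nodes checks, pair by pair, that $d_1<\cdots<d_k$ form a clique. Theorem 1 then gives $L=(2^kb)^{O(1)}$ and $r=k+1$, which proves (a) and (b). For (c), let $k=\lceil\sqrt\nu\rceil$, pad the variables to $k^2$, and group them into $k$ variables with $b=2^k$ values. Then $L=2^{O(\sqrt\nu)}$. ■

Finding a good first decision is hard as well. Join the two processes by a new initial state, with a safe arc of cost $-\frac52$ into the process $a=0$ and a free safe arc into the process $a=1$, and use the horizon $T+1$. Any policy within 1 of the optimum takes the second arc if and only if the program accepts some assignment.

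**4. Optimal walks and algorithms.** Let $P$ be the lexicographically first optimal walk of length $T$ from $s_0$. *Position $t$* is the point of $P$ at which $t$ arcs remain. We picture the end of $P$, position 0, at the bottom, and its beginning at the top. If $P$ is at state $u$ in position $t$, the cost of its last $t$ arcs is exactly $V_t(u)$, for otherwise $P$ could be improved. We call this the *value* at that position. By Lemma 1(a), every segment of $P$ is $x$-best, where $x$ is the value at its bottom.

Let $\mathcal C$ be the set of cycles that are $x$-best for some $x$. It contains every cycle that occurs as a segment of $P$, and $|\mathcal C|\le2n^2\pi(n)=K^{O(1)}$.

*The number of phases.* We first show that $P$ never comes back to a cycle that it has left. The proof is an interchange argument of the kind used to order linear functions in [KMS].

LEMMA 2. *All occurrences of a cycle $C$ in $P$ are consecutive.*

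PROOF. Two occurrences cannot overlap, because the base of $C$ does not appear in its interior. Suppose that $CEC$ is a segment of $P$. The segments $CE$ and $EC$ have the same endpoints and length, and each is $x$-best for some $x$. But $f_{CE}$ and $f_{EC}$ have the same slope, so the preference between them, including the breaking of ties, does not depend on $x$. Hence $CE=EC$ as sequences of arcs. Then $EC^i=C^iE$ for all $i$, so $E$ is a prefix of a power of $C$. Being closed, it is itself a power of $C$. ■

The occurrences of $C$ thus form one segment $C^k$, the *run* of $C$. A run is *long* if $k\ge7n$. From each class of rotations that has a long run, select one long run and call it *major*. The *core* of a major run is obtained by deleting its first $n$ and last $n$ copies of $C$.

A cycle that occurs inside the run of $C$ is a rotation of $C$. So two major runs cannot share $n$ consecutive arcs, and their cores are disjoint. We call the segments of $P$ between, above and below the cores the *gaps*.

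No cycle $C'$ occurs more than $7n$ times inside the gaps. This is clear if its run is not long. Otherwise some rotation $C$ of $C'$ has a major run $C^k$. Then $C'$ occurs at most $k+1$ times in $P$, and at least $k-2n-1$ times inside that core. Since any $n$ consecutive arcs contain a cycle of $\mathcal C$, every gap has length at most

$$B=8n^2|\mathcal C|.$$

We have proved the following, in which the bounds do not depend on $T$.

THEOREM 2. *For every horizon there is an optimal walk of the form $G_0C_1^{k_1}G_1\cdots C_j^{k_j}G_j$, where the $C_i$ are cycles, and both $j$ and the lengths of the $G_i$ are at most $K^{O(1)}$.* ■

This does not yet give an algorithm. We cannot try all sequences of cycles, nor all exponents.

*The ends of a run.* The next step is to show that a run begins and ends when the value passes one of a few thresholds, which can be listed in advance. Let $\Theta_0$ consist of the following numbers:

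- the breakpoints $\theta$ of the functions $F_{uvm}$ with $m\le n^2$;
- the values $F_{uvm}(\theta)$ at these breakpoints;
- the numbers $V_t(u)$ with $0\le t\le n^2$.

This set has $K^{O(1)}$ elements, each with $L^{O(1)}$ bits, and Lemma 1(c) computes it.

For a major run $C^k$, let $y_0,\dots,y_k$ be the values at the successive visits to the base, from the bottom up. Then $y_{i+1}=f_C(y_i)$, so the sequence is constant or strictly monotone. We say that the run *rises* if the sequence increases, and *falls* if it decreases. A major run is *inner* if at least $n^2$ arcs of $P$ lie above it. Every major run whose core lies below that of an inner run is inner, since it cannot contain that core. The word "between" includes the endpoints.

LEMMA 3. (a) *In every major run, some element of $\Theta_0$ lies between $y_0$ and $y_n$.*

(b) *An inner run is not constant, and some element of $\Theta_0$ lies between $y_{k-n}$ and $y_k$.*

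(c) *Either all inner runs rise, or all of them fall.*

PROOF. Let $C$ have base $u$ and length $\ell$.

For (b), look at the $n+1$ positions that lie $0,\ell,\dots,n\ell$ arcs above the top of the run. Two of them are at the same state $v$. Hence $P$ contains $WGC^k$, where $W$ is a closed walk at $v$ of length $j\ell$, with $1\le j\le n$, and $m=|WG|\le n^2$. The segments $WG$ and $GC^j$ both lead from $v$ to $u$ in $m$ steps. They are different, for otherwise $WG$ would end with $C$ and the run would be longer. The first is $y_k$-best and the second is $y_{k-j}$-best. Therefore $y_k\ne y_{k-j}$, and by Lemma 1(b) a breakpoint of $F_{vum}$ lies between these two numbers.

For (a), if fewer than $n^2$ arcs lie below the run, then $y_0\in\Theta_0$. Otherwise we find in the same way a segment $C^kGW$, where $W$ is closed at some $v$, has length $j\ell$ with $1\le j\le n$, and $m=|GW|\le n^2$. The segments $C^jG$ and $GW$ are different walks of length $m$ from $u$ to $v$. Let $x'$ and $x''$ be the values at their bottoms. A breakpoint $\theta$ of $F_{uvm}$ lies between $x'$ and $x''$. Since $F_{uvm}(x')=y_j$ and $F_{uvm}(x'')=y_0$, the number $F_{uvm}(\theta)$ lies between $y_0$ and $y_j$.

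For (c), suppose that the run of $C$ rises and that of $C'$ falls. Delete $|C'|$ copies of $C$ from the first core, and add $|C|$ copies of $C'$ to the second. The length of the walk is unchanged. Each change by itself strictly lowers the value at the top of its core. All the functions $f_W$ are strictly increasing, so together the changes lower the cost of $P$, which is impossible. ■

*Locating the runs.* We now replace the true values by thresholds. This loses a few steps in every run, but it turns the search for the end of a phase into an ordinary shortest or longest path problem. Let

$$\Theta=\{f_C^{\,i}(\theta):\ \theta\in\Theta_0,\ C\in\mathcal C,\ i\in\{-n,0,n\}\}.$$

If $f_C(x)=\alpha x+\gamma$, we define its iterates for real $\kappa$ by

$$f_C^{\kappa}(x)=x+\kappa\gamma\quad(\alpha=1),\qquad f_C^\kappa(x)=\alpha^\kappa x+\gamma\,\frac{1-\alpha^\kappa}{1-\alpha}\quad(\alpha<1). \tag{2}$$

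Unless $x$ is a fixed point of $f_C$, this is continuous and strictly monotone in $\kappa$.

We form a graph whose nodes are the pairs $(u,\theta)$, with $u$ a state and $\theta\in\Theta$. Its edges, which point from the bottom of a walk towards the top, are of two kinds.

A *link* of length $m\le B$ leads from $(v,\theta)$ to $(u,\theta')$ whenever $F_{uvm}(\theta)\le\theta'$.

*Jumps* along $C\in\mathcal C$, with base $u$, lead from $(u,\theta)$ to $(u,\theta')$ whenever $f_C(\theta)\ne\theta$ and $\theta'=f_C^\kappa(\theta)$ for some real $\kappa\ge0$. Compute an integer $\tilde\kappa$ with $|\tilde\kappa-\kappa|\le1$.

- If $f_C(\theta)>\theta$, there is a *rising* jump for each integer $j\ge n$ with $\tilde\kappa-n\le j<\tilde\kappa$.
- If $f_C(\theta)<\theta$, there is a *falling* jump for each integer $j$ with $\tilde\kappa<j\le\tilde\kappa+n$.

The jump has $j$ *repetitions* and length $j|C|$. In both cases $f_C^j(\theta)\le\theta'$. For a rising jump, this inequality also holds for every smaller nonnegative number of repetitions.

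A *chain* starts at a node $(v,0)$ and alternates links and jumps, beginning with a link and ending with a jump. It has at most $|\mathcal C|$ jumps, and these are all rising or all falling. By monotonicity, a chain of total length $t$ that ends at $(u,\theta)$ yields a walk showing that

$$V_t(u)\le\theta. \tag{3}$$

For a rising chain, (3) remains true if we lower the numbers of repetitions in any way, and reduce $t$ accordingly.

For every $C\in\mathcal C$, every $\theta\in\Theta$ and every residue modulo $|C|$, consider the chains that end with a jump along $C$ at threshold $\theta$ and whose length has that residue. Record the length of the *shortest falling* one and of the *longest rising* one, if they exist. Let $\mathcal D$ be the set of recorded lengths. Its size is $K^{O(1)}$. Each element is the length of an extreme path in an acyclic graph of size $K^{O(1)}$, obtained by keeping track of the residue and the number of edges used. Put $B'=|\mathcal C|(B+n^2)$.

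LEMMA 4. *Let $\tau\ge B'$ be the position of the top of the core of an inner run. Then some $D\in\mathcal D$ satisfies $|D-\tau|\le B$.*

PROOF. Let the cycle of this run be $C$, with base $u$ and length $\ell$. We first construct a chain that imitates $P$ up to position $\tau$.

Consider this run or any major run below it, say $C_i^k$, with values $y_0,\dots,y_k$. It is inner. Its core has $k-2n$ copies of $C_i$, and the values at the bottom and top of the core are $y_n$ and $y_{k-n}$. By Lemma 3 there are $\theta,\theta'\in\Theta_0$, the first between $y_0$ and $y_n$ and the second between $y_{k-n}$ and $y_k$. If the run falls, put $\theta_i^-=\theta$ and $\theta_i^+=\theta'$. If it rises, put $\theta_i^-=f_{C_i}^{\,n}(\theta)$ and $\theta_i^+=f_{C_i}^{-n}(\theta')$. In both cases

$$\theta_i^-\ge y_n,\qquad\theta_i^+\le y_{k-n}, \tag{4}$$

and $\theta_i^+=f_{C_i}^\kappa(\theta_i^-)$ for some $\kappa$ with $|\kappa-(k-2n)|\le2n$.

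As $k\ge7n$, there are jumps from $\theta_i^-$ to $\theta_i^+$ for $n$ consecutive numbers of repetitions, all within $4n$ of $k-2n$. Choose one whose number of repetitions is congruent to $k-2n$ modulo $\ell$. By (4), each gap supplies a link of its own length, from the $\theta^+$ of the core below it (or from the threshold 0 at the end of $P$) to the $\theta^-$ of the core above it. By Lemma 3(c), these links and jumps form a chain. Its length is congruent to $\tau$ modulo $\ell$, and differs from $\tau$ by at most $4n^2|\mathcal C|\le B$. It ends with a jump along $C$ at a threshold
$$\theta^+\le y,\qquad\text{where } y=V_\tau(u).$$

Let $D\in\mathcal D$ be the length recorded for chains of this direction, with this cycle, threshold and residue.

Suppose that the run falls. Then $D\le\tau+B$. By (3), $V_D(u)\le y$. If $D<\tau$, putting copies of $C$ in front of the corresponding walk gives
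$$V_\tau(u)\le f_C^{(\tau-D)/\ell}(y)<y,$$
a contradiction. So $\tau\le D\le\tau+B$.

Suppose that the run rises. Then $D\ge\tau-B$. Assume that $D>\tau$, so that $D\ge\tau+\ell$. We shorten the chain of length $D$ to length exactly $\tau+\ell$. Its excess $X$ over $\tau+\ell$ is a multiple of $\ell$. As long as $X\ge n\ell$ and some jump other than the last has at least $\ell$ repetitions, remove $\ell$ repetitions from that jump. This keeps $X$ a nonnegative multiple of $\ell$.

When we stop, there are two possibilities. Either $X<n\ell$, while the last jump has at least $n$ repetitions. Or everything other than the last jump has total length at most $B'\le\tau$. In both cases the last jump has length at least $X$, and we remove $X/\ell$ of its repetitions. Now (3) gives $V_{\tau+\ell}(u)\le y$. But the run continues above its core, so $P$ is at $u$ in position $\tau+\ell$, and
$$V_{\tau+\ell}(u)=f_C(y)>y.$$
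This contradiction shows that $\tau-B\le D\le\tau$. ■

*The sequential algorithm.* Let $I$ be the set of integers in $[0,T]$ within distance $2B'$ of $\mathcal D\cup\{0,T\}$. It has $K^{O(1)}$ elements, and we claim that it contains every position of every gap, endpoints included. Indeed, a gap has length at most $B\le B'$, and its bottom is either 0 or the top $\tau$ of a core. If that run is not inner, then $\tau\ge T-2n^2$. If it is inner, then either $\tau<B'$ or Lemma 4 applies.

We can therefore restrict dynamic programming to the times in $I$. Form an acyclic graph $\Gamma$ on the pairs $(t,u)$ with $t\in I$, with two kinds of arcs.

- For each decision $e$ from $u$ to $v$, an arc labeled $f_e$ leads from $(t+1,u)$ to $(t,v)$, whenever $t,t+1\in I$.
- For each $C\in\mathcal C$ with base $u$, an arc labeled $f_C^j$ leads from $(t+j|C|,u)$ to $(t,u)$, whenever $j\ge1$ and both times are in $I$.

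Every path of $\Gamma$ from $(T,s_0)$ to time 0 represents a walk of length $T$, and one of these paths represents $P$.

The labels $f_C^j$ may have exponentially many bits, so we round them. Every walk of length at most $T$ has cost at most $U=T\max_e|c_e|$ in absolute value. Replace both coefficients of every label by rationals within
$$\eta=\frac{2^{-p-1}}{|I|(U+1)},$$
keeping the slopes in $(0,1]$. Each arc of a path then adds at most $\eta(U+1)$ to the error, and the cost of every path changes by at most $2^{-p-1}$. Exact dynamic programming on the rounded graph gives the optimal cost to within $2^{-p}$, and a walk within $2^{-p}$ of optimal.

It remains to account for the preparatory work. Lemma 1(c) gives $\mathcal C$ and $\Theta$. The links are found by $B$ stages of dynamic programming from each node. The integers $\tilde\kappa$ and the rounded labels are obtained from (2) by evaluating logarithms and exponentials. All the rationals that occur there have $L^{O(1)}$ bits, so a nonzero denominator, including $\ln\alpha$, is at least $2^{-L^{O(1)}}$ in absolute value. Hence $(L+p)^{O(1)}$ bits of precision suffice. The total time is $(K+L+p)^{O(1)}$.

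THEOREM 3. *Given a process with termination, a horizon in binary and an integer $p\ge0$, one can compute the optimal cost to within $2^{-p}$, and a policy whose cost is within $2^{-p}$ of the optimum, in time*
$$(L+p)^{O(1)}\,n^{O(\min\{r,\log n\})}.$$
*The policy is given as a list of arcs and of cycles with their numbers of repetitions.* ■

Rounding of the labels is the only source of error. If arithmetic on rationals is charged unit cost, the labels can be computed by repeated squaring, and the algorithm finds an exactly optimal policy in $(K+L)^{O(1)}$ operations. We do not know whether the optimal cost can be compared exactly with a given rational in quasi-polynomially many bit operations.

*The parallel algorithm.* The set $I$ was found without following the recursion through time, and this lets us parallelize every step. Note that $\log K=O(\log^2L)$.

The sets $\mathcal C$ and $\Theta$, and the functions $F_{uvm}$ for $m\le B$ that determine the links, come from Lemma 1(c), since $\log\pi(B)=O(\log^3L)$. Logarithms and exponentials can be evaluated to a prescribed number of bits in NC [Re], after scaling the argument by a power of 2 in the usual way; a power $\alpha^j$ below the required precision need not be evaluated. This gives the jumps and the rounded labels. The elements of $\mathcal D$ are shortest or longest path lengths in acyclic graphs of size $K^{O(1)}$, and are found by path doubling as in [PT].

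Finally, the rounded graph $\Gamma$ has affine labels with slopes in $(0,1]$, so Lemma 1 applies to it too. Its size is $(K+L+p)^{O(1)}$, and its paths have fewer than $|I|$ arcs. The lists of best paths therefore have $2^{O(\log^4(L+p))}$ entries. We compute them and select the cheapest path from $(T,s_0)$ to time 0.

THEOREM 4. *The cost and the policy of Theorem 3 can be computed in parallel time polylogarithmic in $L+p$, with a number of processors quasi-polynomial in $L+p$.* ■

In particular, this approximation problem is not P-hard under logarithmic space reductions, unless every problem in P can be solved in polylogarithmic time with quasi-polynomially many processors. By Corollary 1, it is not solvable in polynomial time unless FPT = #W[1].

**References**

[BK] Balaji, N., Kiefer, S., Novotný, P., Pérez, G. A. and Shirmohammadi, M. (2019). On the Complexity of Value Iteration. *Proc. 46th ICALP*. arXiv:1807.04920.

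[Ca] Carstensen, P. J. (1983). *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. Ph.D. thesis, University of Michigan.

[FG] Flum, J. and Grohe, M. (2004). The Parameterized Complexity of Counting Problems. *SIAM J. Comput.* **33** 892–922.

[FHS] Foschini, L., Hershberger, J. and Suri, S. (2014). On the Complexity of Time-Dependent Shortest Paths. *Algorithmica* **68** 1075–1097.

[GR] Gajjar, K. and Radhakrishnan, J. (2019). Parametric Shortest Paths in Planar Graphs. *Proc. 60th FOCS*. arXiv:1811.05115.

[Gu] Gusfield, D. (1980). *Sensitivity Analysis for Combinatorial Optimization*. Ph.D. thesis, University of California, Berkeley.

[HA] Hartmann, M. and Arguelles, C. (1999). Transience Bounds for Long Walks. *Math. Oper. Res.* **24** 414–439.

[Ka] Karczmarz, A. (2022). Improved Strongly Polynomial Algorithms for Deterministic MDPs, 2VPI Feasibility, and Discounted All-Pairs Shortest Paths. *Proc. 33rd SODA*. arXiv:2110.15070.

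[KMS] Kawase, Y., Makino, K. and Seimi, K. (2018). Optimal Composition Ordering Problems for Piecewise Linear Functions. *Algorithmica* **80** 2134–2159.

[LMR] Lueker, G. S., Megiddo, N. and Ramachandran, V. (1990). Linear Programming with Two Variables per Inequality in Poly-Log Time. *SIAM J. Comput.* **19** 1000–1010.

[Me] Megiddo, N. (1983). Towards a Genuinely Polynomial Algorithm for Linear Programming. *SIAM J. Comput.* **12** 347–353.

[MS] Mulmuley, K. and Shah, P. (2001). A Lower Bound for the Shortest Path Problem. *J. Comput. System Sci.* **63** 253–267.

[PT] Papadimitriou, C. H. and Tsitsiklis, J. N. (1987). The Complexity of Markov Decision Processes. *Math. Oper. Res.* **12** 441–450.

[PY] Post, I. and Ye, Y. (2015). The Simplex Method Is Strongly Polynomial for Deterministic Markov Decision Processes. *Math. Oper. Res.* **40** 859–868.

[Re] Reif, J. H. (1986). Logarithmic Depth Circuits for Algebraic Functions. *SIAM J. Comput.* **15** 231–242.
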